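# The worst-case cost of a known behavior policy in tabular VA-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

VA-learning replaces the Q-table by a value table and an advantage table in order to save samples. This raises a question: *how many samples does it need when it is tuned as well as possible?* We study tabular control with synchronous sampling, zero initialization and a known behavior policy, and measure error in expectation. Let $H=1/(1-\gamma)\ge16$. We construct a deterministic MDP with eight states, two actions and uniform behavior on which VA-learning needs $\Omega(H^5/\varepsilon^2)$ samples to learn the advantages to a small accuracy $\varepsilon$. This holds for every fixed batch size, every deterministic learning rate schedule shared by the two tables, and every deterministic averaging of the iterates. Q-learning needs $O(H\log(H/\varepsilon))$ samples on the same MDP. For two actions and uniform behavior, an upper bound over all MDPs matches the lower bound up to logarithms. The cost comes from using the true behavior policy: replacing it by the action frequencies of the last batch lowers the exponent to at most 4.

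## 1 Introduction

VA-learning (Tang et al., 2023) estimates the two terms of
$$Q(x,a)=V(x)+A(x,a)$$
by separate regressions. The value table is fitted to all back-up targets observed at a state, so each sample informs every action. Tang et al. prove that the exact recursion behind the algorithm converges at the rate of value iteration, and they report gains over Q-learning in experiments. They also caution that sharing may be unhelpful when action gaps are large. How much can be lost, and whether tuning can recover it, was left unquantified.

We determine the worst case. It comes from a feature that distinguishes VA-learning from dueling methods. The value table averages over the actions that were *sampled*, while the back-up target subtracts an average under the *true* behavior policy. The two averages agree only in expectation. Their difference is noise on the scale of the action gap, and it persists at the solution of a deterministic MDP. Maximization turns this noise into a bias that accumulates over the horizon.

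In the setting of Section 2, we obtain the following results.

**A tight horizon exponent.** For two actions and uniform behavior, the worst-case sample complexity of VA-learning is $\widetilde\Theta(H^5/\varepsilon^2)$, after optimizing the batch size, the learning rates and the averaging (Sections 3 and 4). The known exponent for synchronous Q-learning is 4 (Li et al., 2024). Our lower bound concerns the bias of the action gaps, so it applies even when only advantages are of interest.

**Exponential growth at constant learning rates.** With learning rate $\alpha$ and batch size $m$, the bias on our MDP grows exponentially once $\alpha/m\ge C/H^2$, for an absolute constant $C$ (Section 3). For $\alpha=1$ this threshold is sharp up to a logarithm.

**Estimating the behavior policy is better than knowing it.** For $\alpha=1$, using empirical action frequencies removes the $H^5$ term (Section 4). We also show that, on any MDP with unique optimal actions, the fixed point of VA-learning on a dataset has asymptotic covariance at least that of Q-learning.

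## 2 Background

Consider a finite MDP with states $\mathcal X$, actions $\mathcal A$, transition kernel $P$, rewards in $[-1,1]$ and discount $\gamma=1-1/H$. Write $\mathcal T$ for the Bellman control operator, $Q^\star$ for its fixed point, and $V^\star(x)=\max_aQ^\star(x,a)$. The behavior policy $\mu$ is fixed, with $\mu_{\min}=\min_{x,a}\mu(a|x)>0$. For a table $F$, let $\mu F(x)=\sum_a\mu(a|x)F(x,a)$. The targets of VA-learning are $V^\star_\mu=\mu Q^\star$ and $A^\star_\mu=Q^\star-V^\star_\mu$.

Norms are maximum norms. The letters $c,C$ denote positive absolute constants that may change between lines.

**The algorithm.** Fix a batch size $m\ge1$ and deterministic learning rates $\alpha_t\in[0,1]$. Start from $V_0=0$ and $A_0=0$. Iteration $t$ has three steps.

> **Step 1.** Independently at each state $x$, draw $m$ fresh transitions $(a_j,r_j,x_j')$ with $a_j\sim\mu(\cdot|x)$.
>
> **Step 2.** Set $\widetilde Q_t=V_t+A_t-\mu A_t$ and $W_t(x)=\max_a\widetilde Q_t(x,a)$. Form the targets $r_j+\gamma W_t(x'_j)$. Let $Y_t(x)$ be their mean, and let $Y_t(x,a)$ be their mean over the samples with $a_j=a$.
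>
> **Step 3.** Update $V$ at each state, and $A$ at each sampled action:
> $$V_{t+1}(x)=(1-\alpha_t)V_t(x)+\alpha_tY_t(x),$$
> $$A_{t+1}(x,a)=(1-\alpha_t)A_t(x,a)+\alpha_t\big(Y_t(x,a)-V_t(x)\big).$$

After $K$ iterations the algorithm has used $N=mK$ samples per state. For $m=1$ it is Algorithm 1 of Tang et al., under the synchronous sampling of their Appendix B. For $\alpha_t=1$ it minimizes their least squares loss exactly against a frozen target, and so is the sampled form of their VA recursion.

**The error measure.** We measure the error in the action gaps:
$$\operatorname{err}(F)=\max_{x,a,a'}\big|F(x,a)-F(x,a')-Q^\star(x,a)+Q^\star(x,a')\big|.$$
This convex function takes the same value at $A_t$, at $V_t+A_t$ and at $\widetilde Q_t$. It is at most $2\|F-Q^\star\|$ and at most $2\|F-A^\star_\mu\|$. A lower bound on it therefore applies to both usual error measures.

## 3 Lower bounds for VA-learning

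### 3.1 A deterministic MDP

The MDP $\mathcal M$ has two actions, $+$ and $-$, and $\mu$ is uniform.

| State | Role | Next state under $+$ | Next state under $-$ | Reward |
|---|---|---|---|---|
| $k$ | fork | $u$ | $u'$ | 0 |
| $u,\ u'$ | ledges | $b$ | $p$ | 0 |
| $b$ | bridge | $k$ | $o$ | 0 |
| $p$ | pit | $p$ | $p$ | $-1$ |
| $o$ | exit | $o$ | $o$ | 0 |
| $q$ | probe | $u$ | $o$ | 0 |
| $q'$ | probe | $o$ | $p$ | 0 |

Thus $V^\star(p)=-H$, and $V^\star=0$ elsewhere. The probes influence no other state. They make value errors visible as advantage errors.

Q-learning solves $\mathcal M$ quickly. With $m=1$ and learning rate 1, its error never increases. In any five iterations all sixteen pairs are sampled with probability at least $1/2$, and the error then contracts by $\gamma$. Hence
$$\mathbb E\|Q_N-Q^\star\|\le H\Big(1-\frac1{2H}\Big)^{\lfloor N/5\rfloor}.$$

### 3.2 Why VA-learning can be less efficient

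We first give the intuition. The proofs do not rely on this subsection.

**An illustrative example.** Take $\alpha_t=1$, and suppose that the batch contains every action, with frequencies $\widehat\mu$. Step 3 gives
$$\widetilde Q_{t+1}(x,a)=Y_t(x,a)+\sum_{a'}\big(\widehat\mu(a'|x)-\mu(a'|x)\big)Y_t(x,a').\tag{1}$$
The first term is the Q-learning back-up. At a ledge the two targets differ by about $H$, so the second term is noise of size $H/\sqrt m$.

The fork selects the ledge with the larger noise. Each trip around the loop therefore adds a positive bias of order $H/\sqrt m$, for a total of $H^2/\sqrt m$. Accuracy $\varepsilon$ requires $m\gtrsim H^4/\varepsilon^2$, and learning the value of the pit requires about $H$ iterations.

**Can tuning avoid the bias?** A schedule might try to cancel the positive bias against a negative transient. The exit prevents this, because it keeps the loop from being underestimated by much more than the pit is overestimated.

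### 3.3 Sample complexity

**Theorem 1 (Lower bound).** *Let $H\ge16$. Run VA-learning on $\mathcal M$ with any $m,K\ge1$ and any deterministic $\alpha_t\in[0,1]$. Every deterministic convex combination $\bar A$ of $A_0,\dots,A_K$ satisfies*
$$\mathbb E\operatorname{err}(\bar A)\ \ge\ \operatorname{err}(\mathbb E\bar A)\ \ge\ c\,\min\Big\{H,\ \frac{H^{5/2}}{\sqrt N}\Big\}.$$

*Proof sketch.* We write each maximum as a linear term plus a nonnegative surplus. A potential function collects the expected surplus and forgets it at rate only $2\alpha_t/H$ (Lemma 1). A bounded test function shows that, unless the potential is already of order $H$, a window of $n$ iterations whose learning rates sum to a suitable constant produces surplus at least $cH/\sqrt{mn}$ (Lemma 2). We then sum over the last $\lfloor H\rfloor$ windows. Appendix A gives the full proof.

In particular, the bias remains of order $H$ for the first $H^3$ samples per state. Averaging independent runs does not reduce it.

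### 3.4 Constant learning rates

The bias widens the estimated gap at the ledges, and a wider gap creates more noise. This feedback can outweigh discounting.

**Theorem 2 (Exponential growth of the bias).** *There are absolute constants $c,C>0$ with the following property. If $H\ge16$, $\alpha_t=\alpha\in(0,1]$ and $\alpha/m\ge C/H^2$, then on $\mathcal M$*
$$\liminf_{t\to\infty}\frac1t\log\operatorname{err}(\mathbb EA_t)\ \ge\ c\,\alpha\sqrt{\alpha/m}.$$

The proof is in Appendix A.5. The statement concerns expectations, and we make no claim about individual sample paths.

## 4 VA-learning with an empirical behavior policy

Equation (1) suggests a repair for $\alpha_t=1$. In Step 2, replace $\mu$ by the action frequencies of the previous batch. The choice at $t=0$ is immaterial because $A_0=0$. We call this *empirical VA-learning*. Whenever a batch contains every action, the second term of (1) disappears, and the algorithm performs one step of sampled Q-value iteration.

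### 4.1 Upper bounds

**Theorem 3 (Upper bound).** *Consider any MDP and behavior policy as in Section 2. Let $\alpha_t=1$ and $\ell=\log(8|\mathcal X||\mathcal A|m)$.*

*(a) If $m\ge256H^2\ell/\mu_{\min}$, then for every $t$,*
$$\mathbb E\|\widetilde Q_t-Q^\star\|\le H\exp\Big(-\frac t{2H}\Big)+28H^{3/2}\sqrt{\frac{\ell}{m\mu_{\min}}}+8H^2\sqrt{\frac\ell m}.$$

*(b) Under the same condition, empirical VA-learning satisfies this bound without the last term.*

*(c) Suppose that rewards and transitions are deterministic, and that $\phi=|\mathcal X||\mathcal A|(1-\mu_{\min})^m\le1/(66H)$. Then empirical VA-learning satisfies*
$$\mathbb E\|\widetilde Q_t-Q^\star\|\le\gamma^tH+66\phi H^2.$$

The proof is in Appendix B. For $\varepsilon\le1$, take $K=\lceil2H\log(4H/\varepsilon)\rceil$. Part (a) then gives $\mathbb E\operatorname{err}(A_K)\le\varepsilon$ with
$$N=\widetilde O\Big(\frac{H^5}{\varepsilon^2}+\frac{H^4}{\mu_{\min}\varepsilon^2}\Big),$$
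and part (b) removes the first term. For two actions, uniform behavior, $H\ge16$ and $\varepsilon\le c$, we obtain the following numbers of samples per state.

| Policy used in the target | On $\mathcal M$ | Worst case over MDPs |
|---|---|---|
| True behavior policy, best tuning | $\widetilde\Theta(H^5/\varepsilon^2)$ | $\widetilde\Theta(H^5/\varepsilon^2)$ |
| Frequencies of the last batch | $\widetilde O(H)$ | $\widetilde O(H^4/\varepsilon^2)$ |

The hidden factors are logarithmic in $|\mathcal X|$, $H$ and $1/\varepsilon$.

Theorems 2 and 3 also locate the critical batch size on $\mathcal M$ for $\alpha=1$. The expected error grows exponentially for $m\le cH^2$ and stays bounded for $m\ge CH^2\log H$.

### 4.2 Why reusing the data does not remove the noise

Suppose that $N$ transitions per state are drawn once and reused at every iteration. Let $\widehat{\mathcal T}$, $\widehat P$ and $\widehat\mu$ be the empirical operator, kernel and policy. When every pair is observed, the fixed points of Q-learning and of VA-learning (with $Q=V+A$) solve, respectively,
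$$Q=\widehat{\mathcal T}Q\qquad\text{and}\qquad Q=\widehat{\mathcal T}Q+\gamma\widehat P(\widehat\mu-\mu)Q.\tag{2}$$

**Theorem 4 (No asymptotic gain on a fixed dataset).** *Suppose that every state has a unique optimal action, and let $P^\star$ be the state-action transition matrix of the optimal policy. With probability tending to one as $N\to\infty$, the equations in (2) have unique solutions $Q^{\rm QL}$ and $Q^{\rm VA}$. Moreover,*
$$\sqrt N(Q^{\rm QL}-Q^\star)\Rightarrow G,\qquad\sqrt N(Q^{\rm VA}-Q^\star)\Rightarrow G+\gamma(I-\gamma P^\star)^{-1}P\xi.$$
*Here $G$ and $\xi$ are independent centered Gaussian vectors. The coordinates of $\xi$ are independent, with*
$$\operatorname{Var}\xi(x)=\sum_a\mu(a|x)A^\star_\mu(x,a)^2.$$

The proof is in Appendix C. Tang et al. use this weighted squared norm to measure the information that actions do not share. Theorem 4 shows that it is also exactly the variance of the noise that VA-learning adds.

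## 5 Discussion of prior work

**Value sharing.** The dueling architecture is due to Wang et al. (2016), and Daley et al. (2025) formalize its tabular version. Lee (2026) proves finite-time upper bounds for that version under a joint spectral radius condition. Saha et al. (2026) prove finite-time upper bounds for an importance-weighted variant. These methods update the value table with the TD error of the sampled action, which vanishes at $Q^\star$ in a deterministic MDP, and our lower bounds do not apply to them.

Tang et al. show that VA-learning and behavior dueling have the same *expected* value gradient. The zero-mean difference between the two gradients is the noise studied here. We know of no earlier sample complexity lower bound for VA-learning.

**Sample complexity of Q-learning.** With a generative model, the minimax horizon exponent is 3 (Azar et al., 2013). Wainwright (2019) proved an upper bound with exponent 5 for Q-learning. Li et al. (2024) improved it to 4 and proved a matching lower bound for constant and rescaled linear learning rates.

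That lower bound is the closest earlier result. We borrow its idea of placing tied actions in a loop to accumulate overestimation, an effect identified by Thrun and Schwartz (1993). Its noise comes from random transitions, whose total variance along a trajectory is $O(H^2)$. The noise in (1) can have variance of order $H^2/m$ on every trip around a short loop, which accounts for the larger exponent.

Theorem 3(b) is essentially a bound for phased Q-learning (Kearns and Singh, 1999), proved by a standard total variance argument in the manner of Azar et al. We include it for comparison.

**Estimated behavior policies.** It is known that an estimated sampling policy can outperform the true one in causal inference (Hirano et al., 2003) and in off-policy evaluation (Hanna et al., 2019). Pavse et al. (2020) correct policy sampling error in batch TD learning. Theorem 4 is a result of this kind. Theorems 1–3 show that in VA-learning the same choice also changes the horizon exponent and can decide stability.

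**Bounded test functions.** The complex product in Lemma 2 is a classical device (Salem and Zygmund, 1947; McLeish, 1974). It lets us bound an expected absolute value from below without bounding any higher moment of the iterates.

## 6 Conclusion

With two actions and a known uniform behavior policy, tabular VA-learning has worst-case horizon exponent 5, and a small deterministic MDP attains it. Learning rates, batching and averaging cannot improve this exponent. Using the same action weights in the value regression and in the target does improve it.

Our lower bounds do not cover clipping, separate or data-dependent learning rates, or a behavior model trained by gradient descent. They are compatible with the gains that Tang et al. observe on other problems.

# Appendices

## A Proof of the lower bounds

Throughout this appendix the MDP is $\mathcal M$ and $H\ge16$. Each iterate takes finitely many values, so all expectations exist. An omitted time index is $t$.

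### A.1 Coordinates

At each state write $A(x,\pm)=M(x)\pm D(x)$, so that $W=V+|D|$. Write the two possible targets as $\bar Y\pm\Gamma$, and set $\Lambda=\bar Y-V-M$. Let $\eta$ be the mean of the $m$ sampled signs. Let $J\pm\chi$ be the indicator that action $\pm$ is sampled. Step 3 becomes
$$\begin{aligned}
V_{t+1}&=V+\alpha_t(\bar Y-V+\eta\Gamma),\\
D_{t+1}&=D+\alpha_t\big(J(\Gamma-D)+\chi\Lambda\big),\\
M_{t+1}&=M+\alpha_t\big(J\Lambda+\chi(\Gamma-D)\big).
\end{aligned}\tag{3}$$
The triples $(\eta,J,\chi)$ are independent across states and iterations. Put $\zeta=\operatorname{sgn}\eta$, with $\operatorname{sgn}0=0$. By symmetry, $\eta,\chi,\zeta$ and $\zeta J$ have mean zero. Also
$$\rho:=\mathbb EJ=1-2^{-m}\in[\tfrac12,1),\qquad\beta:=\mathbb E[\zeta\eta]=\mathbb E|\eta|,\qquad\beta':=\mathbb E[\zeta\chi]=2^{-m}\le\beta.$$
Hölder's inequality gives $\beta\ge(\mathbb E\eta^2)^{3/2}(\mathbb E\eta^4)^{-1/2}\ge(3m)^{-1/2}$.

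All estimates at $o$ remain zero. The correct value $D^\star$ of $D$ is $\gamma H/2$ at $u,u',q'$ and zero elsewhere.

Call $k,u,u',b,p$ the *core states*. Define the *surplus* $S\ge0$ by
$$W=V+S\quad\text{at }k,p,\qquad\qquad W=V+D+S\quad\text{at }u,u',b.$$
Let $X_t$ collect $V-V^\star_\mu$, $D-D^\star$ and $M$ at the core states. At these states, each of $\bar Y-V$, $\Gamma-D$, $\Gamma-D^\star$ and $\Lambda$ is a linear function of $(X_t,S_t)$, with coefficients bounded by an absolute constant.

Exchanging $u$ with $u'$, together with the two actions at $k$, preserves the law of the core process. Put $s_x=\mathbb ES_t(x)$ and $s_t=s_k+s_u+s_b+s_p$, and note that $s_{u'}=s_u$.

### A.2 The expected iterates

Let $d_t(x)=\mathbb ED_t(x)-D^\star(x)$.

**Lemma 1.** *There is a deterministic sequence $Z_t\ge0$ with $Z_0\ge16H$ such that*
$$(1-2\alpha_t/H)Z_t+\alpha_ts_t\ \le\ Z_{t+1}\ \le\ Z_t+50\alpha_ts_t,\tag{4}$$
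$$\|\mathbb EX_t\|\le CZ_t,\tag{5}$$
$$\frac{\gamma\rho}2Z_t\le d_t(q)+d_t(b)+d_t(u)-70\,d_t(q').\tag{6}$$

*Proof.* Let $e_t=\mathbb EV_t(p)+H$ and $w_x=\mathbb EW_t(x)-V^\star(x)$. Then $e_0=H$ and
$$e_{t+1}=(1-\alpha_t/H)e_t+\gamma\alpha_ts_p\ \ge\ 0.$$

Say that $z$ *tracks $y$ at rate $r$* if $z_{t+1}=(1-r\alpha_t)z_t+r\alpha_ty_t$. For $x\in\{k,u,b,p\}$, let $f_x$ and $g_x$ track $w_x$ at rates $1$ and $\rho$, respectively. Both start at $H$ if $x=p$, and at zero otherwise. Taking expectations in (3) gives the following.

| $x$ | $\mathbb EV(x)-V^\star_\mu(x)$ | $d(x)$ |
|---|---|---|
| $k$ | $\gamma f_u$ | $0$ |
| $u$ | $\gamma(f_b+f_p)/2$ | $\gamma(g_b-g_p)/2$ |
| $b$ | $\gamma f_k/2$ | $\gamma g_k/2$ |
| $p$ | $e$ | $0$ |

At the probes, $d(q)=\gamma g_u/2$ and $d(q')=-\gamma g_p/2$. Consequently
$$\begin{aligned}
w_k&=\gamma f_u+s_k,& w_u&=\tfrac\gamma2(f_b+g_b+f_p-g_p)+s_u,\\
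w_p&=e+s_p,& w_b&=\tfrac\gamma2(f_k+g_k)+s_b.
\end{aligned}\tag{7}$$
Since $W\ge V$, we also have $w_b\ge\gamma f_k/2$.

**Step 1: the pit controls all negative errors.** Suppose that $z$ tracks $y$ at a rate $r\in[\frac12,1]$, and let $2\le B\le rH$. If $z_t\ge-Be_t$ and $y_t\ge-(B-1)e_t-s_p$, then
$$z_{t+1}+Be_{t+1}\ge\alpha_t\big[(r-B/H)e_t+(\gamma B-r)s_p\big]\ge0.\tag{8}$$
We claim that at all times
$$0\le f_p,g_p\le2e,\qquad f_u,g_u\ge-7e,\qquad f_k,g_k\ge-8e,\qquad f_b,g_b\ge-5e.\tag{9}$$
These bounds hold initially. If they hold at time $t$, then $w_u\ge-6e$, $w_k\ge-7e$ and $w_b\ge-4e$. Applying (8) with $B=7,8,5$ preserves the last three bounds. For the first, use $w_p\ge0$, and apply (8) to $-f_p$ and $-g_p$ with $B=2$.

**Step 2: the potential.** Define
$$Z=f_u+\frac{f_k+f_b+f_p}2+\frac{g_k+g_b-g_p}{2\rho}+50e.$$
By (9), this is a sum of nonnegative terms:
$$\begin{aligned}Z={}&(f_u+8e)+\frac{(f_k+8e)+(f_b+8e)+f_p}2\\&+\frac{(g_k+8e)+(g_b+8e)+(2e-g_p)}{2\rho}+\Big(34-\frac9\rho\Big)e.\end{aligned}$$
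Hence $Z\ge16e$, and every $f_x$ or $g_x$ that appears in $Z$ has absolute value at most $CZ$.

Let $Z'$ be the defining expression for $Z$ with the denominator $2\rho$ replaced by $2$. The same decomposition shows that $Z'\ge0$. Moreover $Z'\le Z+9e\le2Z$. Adding the tracking equations and using (7) gives
$$Z_{t+1}-Z_t=\alpha_t\big(-Z'/H+s_k+s_u+s_b+50\gamma s_p\big).$$
This proves (4).

**Step 3: proof of (5).** The table bounds the $V$ and $D$ coordinates. At each core state, $\mathbb EM$ starts at zero and tracks $\mathbb E(\bar Y-V)$ at rate $\rho$. This input has absolute value at most $C_0(Z+s)$, for an absolute constant $C_0$. If $|\mathbb EM_t|\le2C_0Z_t$, then
$$|\mathbb EM_{t+1}|\le2C_0\big[(1-\rho\alpha_t/2)Z_t+\alpha_ts_t\big]\le2C_0Z_{t+1},$$
by (4) and $\rho/2\ge2/H$.

**Step 4: proof of (6).** For $x\in\{k,u,b\}$, the sequence $g_x/\rho-f_x$ starts at zero and tracks $(1/\rho-1)g_x\ge-8e$ at rate 1. By (8) with $B=9$, we get $f_x\le g_x/\rho+9e$.

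Also $e\le g_p/\rho$. This holds initially, and if it holds at time $t$, then the next value of $g_p/\rho$ is at least
$$(1-\rho\alpha_t)e_t+\alpha_t(e_t+s_p)\ge e_{t+1}.$$
Substituting these bounds and (9) into the definition of $Z$ yields
$$\rho Z\le g_u+g_k+g_b+69\rho e\le g_u+g_k+g_b+69g_p.$$
The last expression is $2/\gamma$ times the right side of (6). ∎

### A.3 Action sampling creates surplus

The *mass* of an interval of iterations is the sum of its learning rates. For $L\ge1$, an *$L$-window* is an interval $I=[t_0,t_1)$ made of consecutive intervals $I_1,I_2,I_3$. The first has mass in $[L,L+1)$, and each of the other two has mass in $[1,2)$. For $\kappa\in(0,1]$, set
$$R=\sum_{t\in I}\alpha_ts_t,\qquad\sigma^2=\sum_{t\in I_1}\alpha_t^2,\qquad\theta_t=\frac{\kappa\alpha_t}\sigma\mathbf 1\{t\in I_1\},\qquad\lambda=\beta\sum_t\alpha_t\theta_t=\kappa\beta\sigma.$$

**Lemma 2.** *Suppose that $\lambda\le1$. There are weights $\omega_t\in[\frac15,1]$ and $\omega'_t\in[0,2]$, for $t\in I_1$, such that*
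$$\sum_{t\in I_1}\alpha_t\theta_t\big(\beta\omega_t\,\mathbb E\Gamma_t(u)+\beta'\omega'_t\,\mathbb E\Lambda_t(u)\big)\le C_L\big(R+\lambda^2(Z_{t_0}+H)\big).\tag{10}$$
*The constant $C_L$ depends only on $L$. If the learning rate is constant, then $\omega'_t$ is nonincreasing.*

*Proof.* Define the complex martingale
$$G_t=\prod_{t_0\le j<t}\big(1+i\theta_j\zeta_j(u)\big).$$
Then $\mathbb EG_t=1$ and $|G_t|\le\exp(\frac12\sum_j\theta_j^2)<2$. For a variable $F_t$ determined before batch $t$, write $\langle F_t\rangle=\mathbb E[G_tF_t]$. Because the surplus is nonnegative, $|\langle S_t(x)\rangle|\le2s_x$.

Multiply (3) by $G_{t+1}$ and take expectations. The vector $\langle X_t\rangle$ obeys the same linear recursion as $\mathbb EX_t$, with input $\langle S_t\rangle$ in place of $\mathbb ES_t$, except for three extra terms. These occur in the $V$, $D$ and $M$ coordinates of $u$, and equal
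$$i\alpha_t\theta_t\beta\langle\Gamma\rangle,\qquad i\alpha_t\theta_t\beta'\langle\Lambda\rangle,\qquad i\alpha_t\theta_t\beta'\langle\Gamma-D\rangle.$$

**The weighted means stay close to the ordinary means.** Let $\Delta_t=\|\langle X_t\rangle-\mathbb EX_t\|$, so that $\Delta_{t_0}=0$. By (5) and $\theta_t\beta\le1$,
$$\Delta_{t+1}\le(1+C\alpha_t)\Delta_t+C\alpha_ts_t+C\alpha_t\theta_t\beta(Z_t+H).$$
The window has mass at most $L+5$, and $Z_t\le Z_{t_0}+50R$ by (4). Iterating gives
$$\max_{t\in I}\Delta_t\le C_L\big(R+\lambda(Z_{t_0}+H)\big).\tag{11}$$

**The noise reaches the fork.** Set
$$v_t=\operatorname{Im}\langle V_t(u)-V_t(u')\rangle,\qquad y_t=\operatorname{Im}\langle D_t(u)-D_t(u')\rangle,\qquad z_t=\operatorname{Im}\langle D_t(k)\rangle.$$
All three vanish at $t_0$. The two ledges have the same pair of possible targets on every sample path, so their common inputs cancel:
$$\begin{aligned}
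v_{t+1}&=(1-\alpha_t)v_t+\alpha_t\theta_t\beta\operatorname{Re}\langle\Gamma_t(u)\rangle,\\
y_{t+1}&=(1-\rho\alpha_t)y_t+\alpha_t\theta_t\beta'\operatorname{Re}\langle\Lambda_t(u)\rangle,\\
z_{t+1}&=(1-\rho\alpha_t)z_t+\tfrac\gamma2\rho\alpha_t\big(v_t+y_t+\operatorname{Im}\langle S_t(u)-S_t(u')\rangle\big).
\end{aligned}\tag{12}$$
For a sequence $\psi$ on $I$ and $r\in\{\rho,1\}$, define
$$(\mathcal K_r\psi)_j=\sum_{j<t<t_1}r\alpha_t\psi_t\prod_{j<l<t}(1-r\alpha_l).$$
If $a_{t_0}=0$ and $a_{t+1}=(1-r\alpha_t)a_t+h_t$, then exchanging the order of summation gives
$$\sum_{t\in I}r\alpha_t\psi_ta_t=\sum_{j\in I}h_j(\mathcal K_r\psi)_j.$$
Take $\psi=\mathcal K_\rho1$, $\omega=\mathcal K_1\psi$ and $\omega'=\mathcal K_\rho\psi/\rho$. Apply the identity first to $z$, and then to $v$ and $y$:
$$\sum_{t\in I}\alpha_tz_t=\frac\gamma2\sum_{t\in I_1}\alpha_t\theta_t\big(\beta\omega_t\operatorname{Re}\langle\Gamma_t(u)\rangle+\beta'\omega_t'\operatorname{Re}\langle\Lambda_t(u)\rangle\big)+O(R).$$
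The left side is at most $2R$, since $|z_t|\le2\mathbb E|D_t(k)|=2s_k$. Replacing the weighted means on the right by ordinary means costs at most $C(\lambda\max_t\Delta_t+R)$. Together with (11), this proves (10).

**The weights.** Telescoping gives $(\mathcal K_r1)_j=1-\prod_{j<l<t_1}(1-r\alpha_l)\in[0,1]$. Hence $\psi,\omega\in[0,1]$ and $\omega'\in[0,2]$.

Since $I_3$ has mass at least 1, we have $\psi\ge1-\exp(-\frac12)\ge\frac13$ on $I_1\cup I_2$. Since $I_2$ has mass at least 1, it follows that $\omega\ge\frac13(1-\exp(-1))\ge\frac15$ on $I_1$.

Finally, $\psi$ is nonincreasing when extended by zero beyond $I$. For a constant learning rate, so is $\omega'_j=\sum_{n\ge1}\alpha(1-\rho\alpha)^{n-1}\psi_{j+n}$. ∎

### A.4 Proof of Theorem 1

**One window.** Consider a 1-window. By (5),
$$\mathbb E\Gamma_t(u)=\gamma H/2+O(Z_t+s_t),\qquad\mathbb E\Lambda_t(u)=O(Z_t+s_t).$$
Also $\lambda\le\sqrt2\kappa$. For $\kappa\le1/2$, Lemma 2 and (4) give
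$$c\lambda H\le C\big(R+\lambda Z_{t_0}+\lambda^2H\big).$$
Fix sufficiently small absolute constants $\kappa$ and $c_0$. If $Z_{t_0}\le c_0H$, the last two terms can be absorbed into the left side, so $R\ge c\lambda H$. Cauchy–Schwarz gives $\sigma\ge|I_1|^{-1/2}$. Therefore
$$Z_{t_0}\le c_0H\quad\Longrightarrow\quad R\ge\frac{cH}{\sqrt{m|I_1|}}.\tag{13}$$

**Many windows.** Fix $t\le K$. Whenever $[j,t)$ has mass at most $6H$, (4) implies
$$Z_t\ge\exp(-24)\Big(Z_j+\sum_{j\le l<t}\alpha_ls_l\Big).\tag{14}$$
If $[0,t)$ has mass at most $6H$, then $Z_t\ge cH$.

Otherwise, let $n=\lfloor H\rfloor$. Going backwards from $t$, cut off $3n$ intervals of mass in $[1,2)$, which is possible because $\alpha_l\le1$. Group them into $n$ consecutive 1-windows. If one of these starts with $Z>c_0H$, then (14) again gives $Z_t\ge cH$.

In the remaining case, let $n_1,\dots,n_n$ be the lengths of the first parts of the windows. Their sum is at most $K$. By (13), (14) and convexity,
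$$Z_t\ge cH\sum_{j=1}^n\frac1{\sqrt{mn_j}}\ge\frac{cH\,n^{3/2}}{\sqrt{mK}}.$$

Thus $Z_t\ge c\min\{H,H^{5/2}/\sqrt N\}$ for every $t\le K$. The right side of (6) is a fixed affine function of $\mathbb EA_t$, so its lower bound passes to $\mathbb E\bar A$. At any table $F$, this function is at most $\frac{73}2\operatorname{err}(F)$. Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 2

**The pit converges.** Put $h_t=(V_t(p)+H)/H$. Then
$$h_{t+1}=(1-\alpha/H)h_t+(\alpha/H)\gamma|D_t(p)|,$$
and each sampled advantage at $p$ moves towards $-h_t+\gamma|D_t(p)|$. By induction, $0\le h_t\le1$ and $|A_t(p,\pm)|\le1$. In particular $s_p\le1$.

Let $\bar h=\limsup h_t$ and $\bar d=\limsup|D_t(p)|$. The recursion gives $\bar h\le\gamma\bar d$. Almost surely both actions are sampled infinitely often, and then all limit points of both advantages lie in $[-\bar h,\gamma\bar d]$. Hence
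$$\bar d\le(\bar h+\gamma\bar d)/2\le\gamma\bar d,$$
so $\bar d=\bar h=0$. Bounded convergence gives $e_t\to0$. From now on, consider only times after which $e_t\le1$.

**The estimated gap is comparable to the potential.** We will fix a large absolute constant $L$. Since $\alpha/m\le1$, the hypothesis of the theorem lets us assume $H\ge8(L+5)$.

Consider an $L$-window. Write $\bar Z=Z_{t_0}+50R$ and $[y]=\sum_{t\in I_1}\alpha y_t$. By (4), we have $Z_{t_0}/2\le Z_t\le\bar Z$ for $t_0\le t\le t_1$. Let $\tilde w=w_b+4e$, which is nonnegative by Step 1 of Lemma 1. Then
$$\mathbb E\Gamma(u)=\tfrac\gamma2(H+w_b-e-s_p)\ge\tfrac14(\tilde w+H)>0.\tag{15}$$

Summing the tracking equations shows that $[f_x]$ and $[g_x]$ equal $[w_x]+O(\bar Z)$, for each of these sequences that appears in $Z$. By (7) and (9), each of $[w_b]$, $[w_u]$ and $[w_k]$, in this order, is then at most $[\tilde w]+C(\bar Z+L)$. The definition of $Z$ gives $[Z]\le C([\tilde w]+\bar Z+L)$. Since $L\le[H]$, (15) yields
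$$[\mathbb E\Gamma(u)]\ge cL(Z_{t_0}+H)-C\bar Z.$$
The constants here do not depend on $L$.

**The second term of (10) telescopes.** By (3), $\alpha\mathbb E\Lambda_t=(\mathbb EM_{t+1}-\mathbb EM_t)/\rho$. Its partial sums over $I_1$ are $O(\bar Z)$, by (5). Since $\omega'$ is monotone and bounded by 2, summation by parts gives
$$\big|[\omega'\,\mathbb E\Lambda(u)]\big|\le C\bar Z.$$

**Growth.** On $I_1$ the value $\theta_t=\theta$ is constant, and $L\beta\theta\le\lambda\le(L+1)\beta\theta$. Fix $L$ large enough that the two preceding estimates bound the left side of (10) below by $c\lambda(Z_{t_0}+H)-CR$.

Next, observe that
$$\kappa\sqrt{\alpha/(3m)}\le\lambda\le\kappa\sqrt{L+1}.$$
Fix $\kappa$ small enough that $\lambda\le1$ and the $\lambda^2$ term of (10) can be absorbed. This gives
$$R\ge c\sqrt{\alpha/m}\,(Z_{t_0}+H).$$
By (4),
$$Z_{t_1}+H\ge\exp\Big(-\frac{4(L+5)}H\Big)\Big(1+c\sqrt{\alpha/m}\Big)(Z_{t_0}+H).$$
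If $\alpha/m\ge C/H^2$ with $C$ large enough, the multiplier is at least $\exp(c\sqrt{\alpha/m})$. Each window contains at most $(L+5)/\alpha$ iterations, and $Z$ falls by at most a factor 2 inside it. Iterating over consecutive windows and applying (6) proves the theorem. ∎

## B Proof of the upper bounds

### B.1 Total variance

In this appendix, $\sigma(x,a)$ is the standard deviation of $\gamma V^\star(x')$ given $(x,a)$. Let $U$ be the optimal Q-function for the reward $\sigma$, so that $U=\sigma+\gamma P\max_aU$.

**Lemma 3.** $\|U\|\le2H^{3/2}$.

*Proof.* Fix any initial pair and any policy. Put $v_t=V^\star(x_t)+H\in[0,2H]$ and $\bar v_t=\gamma\mathbb E[v_{t+1}|x_t,a_t]$. Since rewards are at least $-1$, the Bellman equation gives $0\le\bar v_t\le v_t$. Hence
$$\sigma(x_t,a_t)^2=\gamma^2\mathbb E[v_{t+1}^2|x_t,a_t]-\bar v_t^2\le\gamma\mathbb E[v_{t+1}^2|x_t,a_t]-v_t^2+4H(v_t-\bar v_t).$$
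The expected discounted sum of the right side telescopes to $4Hv_0-v_0^2\le4H^2$. By Cauchy–Schwarz, $\mathbb E\sum_t\gamma^t\sigma(x_t,a_t)\le\sqrt H\cdot2H$. ∎

### B.2 Proof of Theorem 3

Let $\delta_t=\|\widetilde Q_t-Q^\star\|$. Every target in iteration $t$ has absolute value at most $H+\delta_t$.

**Bad batches.** Suppose that each iteration $j$ has a good event $\Omega_j$ on which all pairs are sampled. Suppose also that, given the past, this event fails with probability at most $\phi\le1/2$. We claim that, for either version of the algorithm,
$$\mathbb E\delta_j\le4H\text{ for all }j\le t\quad\Longrightarrow\quad\mathbb E[\delta_{t+1}\mathbf 1_{\Omega_t^c}]\le66\phi H.\tag{16}$$
Indeed, for $j\le t$ we have $\mathbb E\|V_j\|\le5H$ and
$$\|A_{j+1}\|\le H+\delta_j+\|V_j\|+\mathbf 1_{\Omega_j^c}\|A_j\|.$$
By induction $\mathbb E\|A_j\|\le20H$. Finally,
$$\delta_{t+1}\le H+\|V_{t+1}\|+2\|A_{t+1}\|\le H+3(H+\delta_t)+2\|V_t\|+2\|A_t\|.$$
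The last expression is determined before batch $t$ and has mean at most $66H$. This proves (16).

**Part (c).** Let $\Omega_t$ be the event that all pairs are sampled. On this event $\widetilde Q_{t+1}=\mathcal T\widetilde Q_t$. Thus (16) gives $\mathbb E\delta_{t+1}\le\gamma\mathbb E\delta_t+66\phi H$. The claimed bound follows by induction, since it never exceeds $2H$.

**Good batches for parts (a) and (b).** Put $\beta_1=2\sqrt{\ell/(m\mu_{\min})}$. Put $\beta_2=4\sqrt{\ell/m}$ in part (a), and $\beta_2=0$ in part (b). Then $\beta_1\le1/(8H)$ and $\beta_2\le2\beta_1$.

Condition on the past. Let $\Omega_t$ be the event that the following hold at all states and actions.

1. The pair $(x,a)$ is sampled $n(x,a)\ge m\mu(a|x)/2$ times.
2. $|Y_t(x,a)-\mathcal T\widetilde Q_t(x,a)|\le\beta_1\big(\sigma(x,a)+2+2\delta_t\big)$.
3. $|Y_t(x)-\mu\mathcal T\widetilde Q_t(x)|\le(H+\delta_t)\sqrt{2\ell/m}$.
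4. $\big|\sum_a\mu(a|x)Y_t(x,a)-\mu\mathcal T\widetilde Q_t(x)\big|\le2(H+\delta_t)\sqrt{\ell/m}$.

We use Chernoff's inequality for item 1 and Hoeffding's inequality for item 3. For the other two, condition also on actions that satisfy item 1.

A target at $(x,a)$ has standard deviation at most $1+\sigma(x,a)+\delta_t$. Bernstein's inequality bounds the deviation in item 2 by
$$\beta_1(1+\sigma+\delta_t)+\tfrac23\beta_1^2(H+\delta_t),$$
which is at most the stated quantity. Item 4 follows from Hoeffding's inequality, because the squared weights of the samples sum to $\sum_a\mu(a|x)^2/n(x,a)\le2/m$. A union bound gives failure probability at most $7|\mathcal X||\mathcal A|\exp(-\ell)\le1/m$.

On $\Omega_t$, the second term of (1) equals $Y_t(x)-\sum_a\mu(a|x)Y_t(x,a)$ in part (a), and it vanishes in part (b). In both cases,
$$|\widetilde Q_{t+1}-\mathcal T\widetilde Q_t|\le\beta_1(\sigma+2+2\delta_t)+\beta_2(H+\delta_t).\tag{17}$$

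**Propagation.** Let $z_t\ge0$ be the least number such that $|\widetilde Q_t-Q^\star|\le\beta_1U+z_t$ entrywise. Then $z_0\le H$, and $\delta_t\le z_t+2\beta_1H^{3/2}$ by Lemma 3. The equation for $U$ gives
$$|\mathcal T\widetilde Q_t-Q^\star|\le\beta_1(U-\sigma)+\gamma z_t.$$
Add (17), and use $2\beta_1+\beta_2\le4\beta_1\le1/(2H)$. On $\Omega_t$ we obtain
$$z_{t+1}\le\Big(1-\frac1{2H}\Big)z_t+3\beta_1\sqrt H+\beta_2H.$$
Assume inductively that $\mathbb E\delta_j\le4H$ for $j\le t$. Since $z_{t+1}\le\delta_{t+1}$ and $1/m\le\beta_1/(32H)$, (16) shows that bad batches add at most $3\beta_1\sqrt H$ in expectation. Unrolling the recursion gives
$$\mathbb E\delta_{t+1}\le H\exp\Big(-\frac{t+1}{2H}\Big)+14\beta_1H^{3/2}+2\beta_2H^2.$$
The right side is at most $4H$, which closes the induction. Substituting $\beta_1$ and $\beta_2$ proves (a) and (b). ∎

## C Proof of Theorem 4

We first derive the second equation in (2). At a fixed point of VA-learning, $Q=V+A=\widehat{\mathcal T}\widetilde Q$ and $V=\widehat\mu Q$. Hence $\widetilde Q=Q+(\widehat\mu-\mu)Q$, and the equation follows because the added term does not depend on the action.

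The right side of that equation has Lipschitz constant at most
$$\gamma\big(1+\max_x\|\widehat\mu(\cdot|x)-\mu(\cdot|x)\|_1\big),$$
which tends to $\gamma$ in probability. With probability tending to one, both maps in (2) are therefore contractions with modulus at most $(1+\gamma)/2$.

Their residuals at $Q^\star$ are $O_P(N^{-1/2})$, so both fixed points lie within $O_P(N^{-1/2})$ of $Q^\star$. Since optimal actions are unique, both have the optimal greedy policy with probability tending to one. The equations are then linear, and
$$\begin{aligned}
(I-\gamma P^\star)(Q^{\rm QL}-Q^\star)&=\widehat{\mathcal T}Q^\star-Q^\star+o_P(N^{-1/2}),\\
(I-\gamma P^\star)(Q^{\rm VA}-Q^\star)&=\widehat{\mathcal T}Q^\star-Q^\star+\gamma P(\widehat\mu-\mu)Q^\star+o_P(N^{-1/2}).
\end{aligned}$$
In terms of the samples at a state $x$,
$$(\widehat{\mathcal T}Q^\star-Q^\star)(x,a)=\frac1N\sum_j\frac{\mathbf 1\{a_j=a\}}{\mu(a|x)}\big(r_j+\gamma V^\star(x_j')-Q^\star(x,a)\big)+o_P(N^{-1/2}),$$
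$$(\widehat\mu-\mu)Q^\star(x)=\frac1N\sum_jA^\star_\mu(x,a_j).$$
The summands of the first sum have mean zero given $a_j$. They are therefore uncorrelated with the summands of the second, which have mean zero and variance $\sum_a\mu(a|x)A^\star_\mu(x,a)^2$. Samples at different states are independent. The multivariate central limit theorem gives jointly Gaussian limits for the two terms. These limits are uncorrelated, and hence independent. ∎
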